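# Limits of Forward Sampling for Coupon Advertising: The Exact Black-Box Ratio at Every Discount

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller can recruit seed buyers in a social network with coupons, earning the revenue from all adopters less the value of the coupons. Tong, Wu and Du obtained a $(\frac12-\epsilon)$-approximation for this problem by sampling the diffusion. We ask how far this can be improved for a price $P$, a coupon $0<C<P$ and $r=(P-C)/P$. If the diffusion is a black box whose expected number of adopters is monotone and submodular, the optimal ratio is exactly

$$\alpha(r)=\min_{k\in[2,\infty)}\ \max_{q\in[0,1]}\ \frac{1-(1-q)^k-(1-r)q}{1-(1-r)/k}.$$

This equals $(1+r)/2$ for $r\le 0.4306\ldots$, and it always exceeds the double greedy guarantee $1/(2-r)$. For fixed $r$ and $\epsilon$ and $n$ users, $O(n^3)$ simulations give $\alpha(r)-\epsilon$, while $\alpha(r)+\epsilon$ requires $e^{\Omega(n)}$ queries.

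The hard instances for this bound are not triggering networks. For triggering networks with $r\le 1/36$, seen only through an oracle with adversarial error, we prove two further bounds. Polynomially many queries cannot beat $0.709+6\sqrt r$ at the accuracy required by Tong, Wu and Du. They cannot beat $\frac12+4\sqrt r$ by a constant when the error is $\omega(\log n)$ adopters.

## 1 Introduction

Word of mouth in online social networks lets a seller reach many buyers by recruiting a few. Kempe *et al.* [2] showed that, in the triggering model, the expected number $\pi(S)$ of users reached from a seed set $S$ is monotone and submodular. That is, $\pi(S\cup\{v\})-\pi(S)$ is nonnegative and can only shrink as $S$ grows.

Tong, Wu and Du [1] added coupons to this model. Every adopter pays a price $P$, and every seed receives a coupon worth $C<P$. The profit $P\pi(S)-C|S|$ is submodular but need not be monotone. They run double greedy [3] on sampled estimates to obtain the ratio $\frac12-\epsilon$, and they note that $\frac12$ is optimal for general submodular functions [4].

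**Discount Ratio.** Profit functions are special, since seeding everybody already earns a fraction $r=(P-C)/P$ of the optimum. In [1] this parameter affects only the number of samples. The best approximation ratio should depend on it too.

**Forward Sampling.** The forward sampling framework of [1] never inspects the network. Its analysis uses only submodularity, the profit of the full seed set, and estimates of $\pi$. There are thus two questions about its limits. How well can one do on all adoption processes with these properties? How well can one do on triggering networks, given only such estimates?

**This paper.** We answer the first question exactly and prove lower bounds for the second.

1. For every monotone submodular adoption process, $O(n^3)$ simulations give the ratio $\alpha(r)-\epsilon$ for fixed parameters (Theorem 1).
2. On this class, $\alpha(r)+\epsilon$ needs exponentially many queries, even with exact values and fully observed simulations (Theorem 2).
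3. On triggering networks with $r\le1/36$, an oracle with adversarial error limits polynomial-query algorithms to $0.709+6\sqrt r$ at the accuracy of [1]. On linear threshold networks, an error of $\omega(\log n)$ adopters lowers the limit to $\frac12+4\sqrt r$ (Theorem 3).

We have no matching algorithm for the third result. None of our lower bounds applies to algorithms that read an explicit network.

**Organization.** Sec. 2 discusses earlier work and Sec. 3 fixes the model. Sec. 4 determines the black-box ratio, and Sec. 5 treats triggering networks. Secs. 6 and 7 contain a discussion and open questions. The longer proofs are in Appendix B.

## 2 Related Work

**Profit Maximization.** Tang *et al.* [5] applied double greedy to seed selection with costs. For a monotone submodular benefit minus a linear cost, Jin *et al.* [6] give a tight guarantee in terms of the benefit and cost of an optimal set. Bodek and Feldman [7] study guarantees with separate coefficients for these two terms. Those bounds do not use the total cost of the ground set, which is what $r$ measures.

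**Submodular Maximization.** A weighted analysis of double greedy (Qi [8], Buchbinder and Feldman [9]) gives expected profit $2t(1-t)f(V_{opt})+t^2f(V)$ for any $t\in[0,1]$. This yields $1/(2-r)$, the best earlier ratio in terms of $r$ alone that we know of. Mualem and Feldman [10] show that $1/(2-r)$ cannot be beaten if one assumes only $f(T)\ge rf(S)$ for $S\subseteq T$. Profit functions satisfy that condition, so our result shows that they form a strictly easier class.

Our algorithm runs online gradient ascent [11] on a linearized guarantee, as in Pedramfar and Aggarwal [12]. Lemma 3 is the weighted double greedy bound in this form. Quinn and Aggarwal [13] give such a linearization for the factor $\frac12$. Lemma 2 starts from the measured continuous greedy analysis of Feldman *et al.* [14]. Its new ingredient is a floor on the seeding rates.

**Lower Bounds.** Theorem 2 hides a random set in the manner of [4] and Vondrák [15]. The closest work is by Filmus *et al.* [16], who study a budget equal to a constant fraction of the ground set. They use the instances of [15] with integer exponents, and they round a coverage LP by mixing its solution with a uniform one. The coupon problem needs real exponents.

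Horel and Singer [17] use oracle error to hide a planted set. The use of pairwise independence in Theorem 3 is borrowed from constraint satisfaction (Austrin and Mossel [18]).

## 3 Preliminaries

### 3.1 System Model

Let $V$ be a set of $n$ users. We scale money so that $P=1$ and write $c=C/P=1-r\in(0,1)$.

**Definition 1 (Submodular Adoption Model).** An adoption model assigns to each $S\subseteq V$ a random set $\mathcal A(S)$ of adopters, with $S\subseteq\mathcal A(S)\subseteq V$ and $\mathcal A(\emptyset)=\emptyset$. It is *submodular* if $\pi(S)=\mathbb E|\mathcal A(S)|$ is monotone and submodular.

**T-C Model.** In a triggering-coupon (T-C) network [1], each user $v$ independently draws a triggering set $T_v$ of other users. This set is empty if $v$ values the product below its price. The *RA set* of $v$ consists of $v$ and all users reached from $v$ by repeatedly moving to a member of the current user's triggering set. User $v$ adopts if and only if this set contains a seed.

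The linear threshold (LT-C) model is the case $|T_v|\le1$. Every T-C network is a submodular adoption model [1], [2].

**Queries.** A *simulation* of $S$ returns an independent sample of $\mathcal A(S)$. A *value query* returns $\pi(S)$. A *$\Delta$-accurate oracle* returns any number within $\Delta$ of $\pi(S)$. The accuracy condition of [1, Theorem 2], with the lower bound used there for profit maximization, is $\Delta=\epsilon r$.

### 3.2 Problem Definition

**Problem 1 (Profit Maximization).** Find $S\subseteq V$ maximizing $f(S)=\pi(S)-c|S|$.

An optimal set $V_{opt}$ satisfies

$$rn=f(V)\le f(V_{opt})\le n.\tag{1}$$

For $y\in[0,1]^V$, let $R(y)$ contain each $v$ independently with probability $y_v$. Put $\Pi(y)=\mathbb E\,\pi(R(y))$ and $F(y)=\Pi(y)-c\sum_vy_v$. We use two standard facts about the multilinear extension of a submodular function: its gradient is coordinatewise nonincreasing, and it is concave along nonnegative directions. Arithmetic on real numbers is taken to be exact.

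### 3.3 The Ratio

For real $k\ge2$, define

$$\alpha_k=\max_{q\in[0,1]}\frac{1-(1-q)^k-cq}{1-c/k},\qquad u_k=\frac{\ln(k/c)}{k-1},\qquad \beta_k=ku_ke^{-u_k}.\tag{2}$$

The maximum is attained at $q=1-e^{-u_k}$. Also $\alpha_k\le1$, because $1-(1-q)^k\le\min\{1,kq\}$.

Let $\alpha(r)=\inf_{k\ge2}\alpha_k$. Let $r_0=1-2e^{-u_*}=0.4306\ldots$, where $u_*$ is the positive root of $e^u=1+2u$.

**Lemma 1.** The infimum is attained at a unique $k^*$, and the following hold.

- (a) If $r\le r_0$, then $k^*=2$ and $\beta_2\ge\alpha_2=(1+r)/2$.
- (b) If $r>r_0$, then $k^*>2$ and $\beta_{k^*}=\alpha_{k^*}$.
- (c) $\alpha(r)>1/(2-r)$.

*Proof.* See Appendix B.1. ∎

## 4 Forward Sampling with a Black Box

### 4.1 Two Rounding Rules

In Secs. 4.1 and 4.2, let $k=k^*$, $\alpha=\alpha(r)$, $u=u_k$, $\beta=\beta_k$, $q=1-e^{-u}$ and $\lambda=ku$. The algorithm maintains a vector $x\in[0,1]^V$. A rounding rule turns $x$ into seeding probabilities, and it also supplies a direction in which to move $x$ when the profit is too low.

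**Definition 2.** Maps $y:[0,1]^V\to[0,1]^V$ and $g:[0,1]^V\to\mathbb R^V$ form a *rule of slope $s$* if, for all $x$ and all $O\subseteq V$,

$$F(y(x))\ge s f(O)+(\alpha-s)\Big(1-\frac ck\Big)n-\langle g(x),\mathbf 1_O-x\rangle.\tag{3}$$

The first rule seeds users at exponential rates that never fall below the floor $\nu=(u-\ln(1+u))/\lambda\in(0,1/k)$. For $0\le\tau\le\lambda$, put

$$y^\tau_v=1-e^{-\tau\max\{x_v,\nu\}},\qquad m^\tau_v=\mathbb E\big[\pi(R(y^\tau)\cup\{v\})-\pi(R(y^\tau))\big].$$

**Lemma 2.** The maps

$$y^{(1)}(x)=y^\lambda,\qquad g^{(1)}_v(x)=\int_0^\lambda e^{\tau-\lambda}m^\tau_v\,d\tau-c\beta$$

form a rule of slope $\beta$.

*Proof.* See Appendix B.2. ∎

The floor lets the rule earn from users whom $O$ fails to reach. Without it, the proof would need $\pi(O)=n$.

The second rule is used only when $k=2$. Then $q=\alpha=(1+r)/2$. Put $\beta'=2q(1-q)=cq<\alpha$ and $y_v=q^2+\beta'x_v$. For $s\in[0,1]$, let

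$$d^+(s)=\nabla F(sy),\qquad d^-(s)=\nabla F\big((1-s)\mathbf 1+sy\big).$$

**Lemma 3.** If $k=2$, the maps

$$y^{(2)}(x)=y,\qquad g^{(2)}_v(x)=\beta'\int_0^1\big[(1-y_v)d^+_v(s)+y_vd^-_v(s)\big]ds$$

form a rule of slope $\beta'$.

*Proof.* See Appendix B.3. ∎

If $r>r_0$, set $\theta=1$ and ignore the second rule. Otherwise choose $\theta\in[0,1]$ with $\theta\beta+(1-\theta)\beta'=\alpha$. By Lemma 1, the average slope is $\alpha$ in both cases. Define

$$\Phi(x)=\theta F(y^{(1)}(x))+(1-\theta)F(y^{(2)}(x)),\qquad g=\theta g^{(1)}+(1-\theta)g^{(2)}.$$

Averaging (3) cancels its constant term and gives

$$\Phi(x)\ge\alpha f(O)-\langle g(x),\mathbf 1_O-x\rangle.\tag{4}$$

### 4.2 DPM Algorithm

We now describe the discount-aware profit maximization (DPM) algorithm.

**Estimating the direction.** To estimate $g^{(1)}_v$, draw $\tau\in[0,\lambda]$ with density proportional to $e^\tau$, draw $R=R(y^\tau)$, and return

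$$(1-e^{-\lambda})\big(|\mathcal A(R\cup\{v\})|-|\mathcal A(R)|\big)-c\beta.$$

To estimate $g^{(2)}_v$, draw $s$ uniformly. Replace each of its two partial derivatives by $|\mathcal A(R\cup\{v\})|-|\mathcal A(R\setminus\{v\})|-c$, with $R$ drawn at the corresponding point.

We have $\beta\le1$, since either $\beta=\alpha$ or $\beta=2ue^{-u}$. So $6n$ simulations give an unbiased estimate $\hat g$ of $g(x)$ with $\|\hat g\|_\infty\le2n$.

**Algorithm 1 (DPM).** Input: $r$, $\epsilon\in(0,\frac12)$ and $N\ge1$.

1. Set $L=\ln(3N)$, $T=\lceil L(24n/(\epsilon r))^2\rceil$, $\eta=1/(2n\sqrt T)$ and $x^1=\mathbf 0$.
2. For $t=1,\dots,T$, draw an estimate $\hat g^t$ of $g(x^t)$. Obtain $x^{t+1}$ by clipping $x^t+\eta\hat g^t$ to $[0,1]^V$.
3. Draw $M=\lceil3L/\epsilon\rceil$ independent candidates. For each, pick $t$ uniformly. Take $R(y^{(1)}(x^t))$ with probability $\theta$, and $R(y^{(2)}(x^t))$ otherwise.
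4. Estimate each candidate's profit from $\lceil18\ln(6MN)/(\epsilon r)^2\rceil$ simulations, and return the best.

**Theorem 1.** On every submodular adoption model, DPM returns a set of profit at least $(\alpha(r)-\epsilon)f(V_{opt})$ with probability at least $1-1/N$. It uses $O(n^3\ln(3N)/(\epsilon r)^2)$ simulations, plus a number independent of $n$, and it observes only their adopter counts.

*Proof.* Let $o=\mathbf 1_{V_{opt}}$. Clipping does not increase the distance to $o_v$, so

$$2\eta\,\hat g^t_v(o_v-x^t_v)\le(x^t_v-o_v)^2-(x^{t+1}_v-o_v)^2+4\eta^2n^2.$$

Summing over $t$ and $v$ gives $\sum_t\langle\hat g^t,o-x^t\rangle\le2n^2\sqrt T$.

The quantities $\langle g(x^t)-\hat g^t,o-x^t\rangle$ are martingale differences bounded by $4n^2$. By Azuma's inequality, their sum is at most $4n^2\sqrt{2TL}$, except with probability $1/(3N)$. In that case, (4) and (1) give

$$\frac1T\sum_t\Phi(x^t)\ge\alpha f(V_{opt})-8n^2\sqrt{L/T}\ge(\alpha-\epsilon/3)f(V_{opt}).$$

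For a candidate $S$, the nonnegative variable $1-f(S)/f(V_{opt})$ therefore has mean at most $1-\alpha+\epsilon/3$. Since $\alpha>\frac12$, Markov's inequality shows that $f(S)\ge(\alpha-2\epsilon/3)f(V_{opt})$ with probability at least $\epsilon/3$. Some candidate has this property, except with probability $1/(3N)$.

By Hoeffding's inequality, all estimates in step 4 are within $\epsilon rn/6$ of the truth, except with probability $1/(3N)$. Selecting by these estimates then loses at most $\epsilon f(V_{opt})/3$. ∎

### 4.3 Lower Bound

Fix $\delta\in(0,\frac14]$ and a hidden set $H$ of size $\mu n$, where $0<\mu\le\frac12$. In this subsection $k=1/\mu$. For a seed set $S$, denote the unseeded fractions by

$$a_1=\frac{|H\setminus S|}{|H|},\qquad a_0=\frac{|V\setminus(H\cup S)|}{n-|H|},\qquad z=\mu a_1+(1-\mu)a_0=1-\frac{|S|}n.$$

Put $\bar a_1=a_1+(1-\mu)\delta$ and $\bar a_0=a_0-\mu\delta$, and define

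$$U(a_1,a_0)=\begin{cases}z^k&\text{if }a_0-a_1\le\delta,\\ \bar a_1\,\bar a_0^{\,k-1}&\text{otherwise.}\end{cases}$$

In the model $\mathcal M_H$, a seed set $S\ne V$ makes everybody adopt with probability $1-U/z$. Otherwise only the seeds adopt.

**Lemma 4.** $\mathcal M_H$ is a submodular adoption model with $\pi(S)=n(1-U)$ and $f(H)\ge(1-c/k-\delta)n$.

*Proof.* In the second region, $\bar a_0$ and $\bar a_1$ are positive and $\mu\bar a_1+(1-\mu)\bar a_0=z$. The weighted AM-GM inequality gives $0\le U\le z^k\le z$ everywhere. Also $U(1,1)=1$. Hence the model is well defined, and

$$\pi(S)=n(1-z)+nz(1-U/z)=n(1-U).$$

The gradient of $U$ is $(z^{k-1},(k-1)z^{k-1})$ in the first region and $(\bar a_0^{k-1},(k-1)\bar a_1\bar a_0^{k-2})$ in the second. On the common boundary we have $\bar a_0=\bar a_1=z$, so both the values and the gradients agree.

Since $k\ge2$, both partial derivatives are nonnegative and nondecreasing in both arguments within each region. By continuity, the same holds on the whole square.

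Adding a seed lowers one argument by a fixed amount, so its marginal value is $n$ times an integral of a partial derivative. This value is nonnegative and shrinks as $S$ grows. Finally, $U(0,1)\le\delta$ gives the bound on $f(H)$. ∎

**Theorem 2.** Fix $r\in(0,1)$ and $\epsilon\in(0,\frac12)$. There is $\gamma>0$ such that the following holds for all large $n$. For every randomized algorithm making at most $Q$ value queries and simulations, there is a submodular adoption model on $n$ users on which it earns $(\alpha(r)+\epsilon)f(V_{opt})$ or more with probability at most $(Q+1)e^{-\gamma n}$.

*Proof.* Take $\delta=\epsilon/8$ and a uniformly random $H$ of size $\lfloor n/k^*\rfloor$. Then $k\ge2$. For large $n$ we have $\mu\ge1/(2k^*)$ and, by continuity, $\alpha_k\le\alpha(r)+\epsilon/4$.

Call $S$ *balanced* if $a_0-a_1\le\delta$. Since $z-a_1=(1-\mu)(a_0-a_1)$, Hoeffding's inequality shows that a fixed set is unbalanced with probability at most $e^{-\mu n\delta^2/2}$.

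Run the algorithm on the reference model in which $U=z^k$ for every set. Fix its coins, together with one uniform variable per simulation that decides whether everybody adopts. The queries and the output of this run do not depend on $H$. They are all balanced, except with probability $(Q+1)e^{-\mu n\delta^2/2}$.

When they are all balanced, induction on the queries shows that the run on $\mathcal M_H$ is identical. Its output $S$ has

$$f(S)=n\big(1-z^k-c(1-z)\big)\le\alpha_k(1-c/k)n.$$

By Lemma 4 and $1-c/k\ge\frac12$, the ratio is at most $\alpha_k/(1-2\delta)\le\alpha_k+4\delta<\alpha(r)+\epsilon$. Averaging over $H$ gives a fixed hard model, with $\gamma=\delta^2/(4k^*)$. ∎

## 5 Forward Sampling on T-C Networks

The users of $\mathcal M_H$ adopt in a correlated way, so it is not a T-C network. We now hide $H$ inside an actual T-C network and let the oracle error conceal what remains visible.

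We use two distributions on $\{0,1\}^K$.

- $\mathcal Q_2$ has $K=2$ and $\mu=\frac12$. It is uniform on $\{01,10\}$.
- $\mathcal Q_3$ has $K=4$ and $\mu=\frac13$. Each unit vector has probability $\frac29$, and $1111$ has probability $\frac19$.

Under $\mathcal Q_j$, each coordinate equals one with probability $\mu$, any $j-1$ coordinates are independent, and the zero vector never occurs.

**The network.** Let $w=\sqrt r\le\frac16$ and $|H|=\mu n$. Give label 1 to the users in $H$ and label 0 to the others. Everybody values the product at least at its price.

With probability $1-w$, user $v$ has $T_v=\emptyset$. Otherwise, draw $(\sigma_1,\dots,\sigma_K)$ from $\mathcal Q_j$ conditioned on $\sigma_1$ being the label of $v$. For each $i\ge2$, independently pick a uniform user of label $\sigma_i$. Then $T_v$ consists of the picked users other than $v$. For $j=2$ this is an LT-C network on a complete bipartite graph.

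Define $a_1,a_0,z$ as in Sec. 4.3, and let $d=|a_1-z|$. The map $\Gamma(t)=z(1-w+wt^{K-1})$ is a $\frac12$-contraction of $[0,1]$. Let $\zeta$ be its fixed point.

**Lemma 5.** There are an absolute constant $C_0>0$ and a function $\phi$, independent of $H$, such that for all $H$ and $S$,

$$|\pi(S)-\phi(|S|)|\le C_0(nd^j+d+1/n),\qquad \pi(S)\le n(1-\zeta)+C_0nd^j.$$

*Proof.* See Appendix B.4. ∎

**Theorem 3.** Fix $r\in(0,\frac1{36}]$ and $\epsilon\in(0,\frac12)$. Consider any randomized algorithm that accesses the network only through at most $Q$ queries to a $\Delta$-accurate oracle. There is $\gamma=\gamma(r,\epsilon)>0$ such that the following hold for all large $n$ divisible by 6.

- (a) If $\Delta=\epsilon r$, then for some T-C network and oracle, the algorithm attains the ratio $\frac98\,4^{-1/3}+6\sqrt r+\epsilon$ with probability at most $(Q+1)e^{-\gamma n^{1/3}}$. Here $\frac98\,4^{-1/3}=0.7087\ldots$.
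- (b) If $\Delta=\Delta(n)\to\infty$ and $\Delta=o(n)$, then for some LT-C network and oracle, it attains the ratio $\frac12+4\sqrt r+\epsilon$ with probability at most $(Q+1)e^{-\gamma\Delta}$.

*Proof.* Use $j=3$ for (a) and $j=2$ for (b), with $H$ uniformly random. The oracle answers $\phi(|S|)$ whenever this is within $\Delta$ of $\pi(S)$, and it answers $\pi(S)$ otherwise.

Put $\delta=(\Delta/(2C_0n))^{1/j}$. In both cases, $C_0(\delta+1/n)\le\Delta/2$ for large $n$. By Lemma 5, every set with $d\le\delta$ then receives the answer $\phi(|S|)$.

A fixed set has $d>\delta$ with probability at most $2e^{-2\mu n\delta^2}$. Here $n\delta^2$ is $\Omega(n^{1/3})$ in (a) and $\Omega(\Delta)$ in (b). As in Theorem 2, compare with the run in which all answers are $\phi(|S|)$. Except with the stated probability, the two runs agree and the output has $d\le\delta$. In that case

$$f(S)\le n\big(1-\zeta-c(1-z)\big)+\Delta.$$

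The fixed-point equation gives $1-\zeta=1-z+wz(1-\zeta^{K-1})$ and $z-w\le\zeta\le z$. Since $r=w^2$, it follows that

$$1-\zeta-c(1-z)\le r+wz(1-z^{K-1})+(K-1)w^2\le w(M_K+Kw),$$

where $M_K=\max_{z\in[0,1]}z(1-z^{K-1})=(1-1/K)K^{-1/(K-1)}$.

With seed set $H$, every other user adopts with probability $w$, because the zero vector never occurs. Thus $f(H)\ge w(1-\mu)n$, and the ratio is at most $(M_K+Kw)/(1-\mu)+o(1)$. Substituting the two pairs $(K,\mu)$ and averaging over $H$ completes the proof. ∎

A larger permitted error only helps the adversary. Part (b) therefore covers every error of $\omega(\log n)$ adopters when $Q$ is polynomial.

## 6 Discussions

**Size of the improvement.** The table evaluates (2) numerically. The experiments of [1] use $r=0.1$, where the optimal black-box ratio is exactly $0.55$.

| $r$ | 0.1 | 0.3 | 0.5 | 0.7 | 0.9 |
|---|---|---|---|---|---|
| Ratio stated in [1] | 0.5 | 0.5 | 0.5 | 0.5 | 0.5 |
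| $1/(2-r)$ | 0.526 | 0.588 | 0.667 | 0.769 | 0.909 |
| $\alpha(r)$ | 0.550 | 0.650 | 0.749 | 0.845 | 0.944 |
| $k^*$ | 2 | 2 | 2.11 | 2.47 | 3.02 |

**Cost of the improvement.** For fixed parameters, the simulation-based algorithm of [1] uses $O(n^3\ln n)$ simulations and DPM uses $O(n^3)$. The optimal ratio therefore fits within the original simulation budget.

**Scope of Theorem 3.** Its errors are adversarial, as the accuracy condition of [1] permits. It limits algorithms that rely on that condition alone, and it says nothing about algorithms that inspect RA sets or realizations. Its bounds are informative only for small $r$.

## 7 Conclusion and Future Work

For black-box submodular adoption models, the ratio $\frac12$ of [1] can be raised to $\alpha(r)$, and subexponentially many queries cannot raise it further. On T-C networks with small $r$, the accuracy condition of [1] itself rules out polynomial-query ratios close to one.

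Two questions remain. At that accuracy, the best ratio on T-C networks is at most $0.709$ as $r\to0$, and we have not determined it. We also do not know whether the $\sqrt r$ term in Theorem 3(b) is of the right order.

## Appendix A: Concentration Bounds

Let $\bar X$ be the mean of $l$ values in $[0,1]$, drawn independently or without replacement from a finite population. Hoeffding's inequality [19] bounds each of $\Pr[\bar X-\mathbb E\bar X\ge t]$ and $\Pr[\bar X-\mathbb E\bar X\le-t]$ by $e^{-2lt^2}$.

Azuma's inequality states that $T$ martingale differences, each at most $B$ in absolute value, have sum exceeding $B\sqrt{2TL}$ with probability at most $e^{-L}$.

## Appendix B: Proofs

### B.1 Proof of Lemma 1

Primes in this proof denote derivatives in $k$. By the envelope theorem, the maximized numerator in (2) has derivative $u_ke^{-ku_k}=c\beta_k/k^2$. The denominator has derivative $c/k^2$. Hence

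$$\alpha_k'=\frac{c}{k^2(1-c/k)}(\beta_k-\alpha_k).$$

The inequality $\ln k>1-1/k$ gives $u_k'<0$ and $\lambda_k:=ku_k>1$. Since $\lambda_k=u_k+\ln(k/c)$,

$$(\ln\beta_k)'=\frac1{k\lambda_k}-u_k'\Big(1-\frac1{\lambda_k}\Big)>0.$$

Thus $\beta_k-\alpha_k$ has positive derivative at each of its zeros. It is eventually positive, because $\beta_k\to\infty$ and $\alpha_k\le1$. It follows that $\alpha_k$ is strictly increasing if $\beta_2\ge\alpha_2$. Otherwise $\alpha_k$ decreases up to the unique zero of $\beta_k-\alpha_k$ and increases afterwards.

At $k=2$ we have $e^{-u_2}=c/2$ and $\alpha_2=1-c/2$. So $\beta_2\ge\alpha_2$ is equivalent to $e^{u_2}\le1+2u_2$, that is, to $r\le r_0$. This proves (a) and (b).

For (c), take $t=1/(2-r)$ and $q=t^2+2t(1-t)/k$. Then

$$(1-q)^k=(1-t)^k\Big(1+\frac{t(k-2)}k\Big)^k\le(1-t)^ke^{t(k-2)}\le(1-t)^2.$$

The numerator in (2) is therefore at least $2t(1-t)(1-c/k)+t^2r$. So $\alpha_k>2t(1-t)+t^2r=1/(2-r)$ for every $k$, and in particular for $k^*$. ∎

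### B.2 Proof of Lemma 2

**Revenue.** Put $p=1-e^{-\nu\tau}$, so that $y^\tau\ge p\mathbf 1$. Submodularity gives the first inequality below. The second follows from monotonicity and from concavity along $\mathbf 1$, applied to $S\mapsto\pi(S\cup O)$:

$$\Pi(y^\tau)+\langle m^\tau,\mathbf 1_O\rangle\ge\mathbb E\,\pi(R(y^\tau)\cup O)\ge(1-p)\pi(O)+pn.$$

Since $m^\tau_v=(1-y^\tau_v)\,\partial_v\Pi(y^\tau)\ge0$, we also have

$$\frac d{d\tau}\Pi(y^\tau)=\sum_v\max\{x_v,\nu\}\,m^\tau_v\ge\langle m^\tau,x\rangle.$$

Add these two inequalities, multiply by $e^{\tau-\lambda}$, and integrate over $[0,\lambda]$. Using $\Pi(y^0)=0$, we obtain

$$\Pi(y^\lambda)\ge\kappa\,\pi(O)+(1-e^{-\lambda}-\kappa)n-\int_0^\lambda e^{\tau-\lambda}\langle m^\tau,\mathbf 1_O-x\rangle\,d\tau,\tag{5}$$

where $\kappa=(e^{-\lambda\nu}-e^{-\lambda})/(1-\nu)$.

**The inequality $\kappa\le\beta$.** Substitute $e^{-\lambda\nu}=(1+u)e^{-u}$ and $\beta=\lambda e^{-u}$. With $s=\lambda-u$, the inequality becomes

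$$s+e^{-s}\ge1+u-\ln(1+u).$$

The left side increases with $s\ge0$, and $s\ge u$ because $k\ge2$. It therefore suffices to check $1-e^{-u}\le\ln(1+u)$, which follows by integrating $e^{-t}\le1/(1+t)$ over $[0,u]$.

Since $\pi(O)\le n$, we may now replace $\kappa$ by $\beta$ in (5).

**Cost.** The tangent to the concave function $1-e^{-\lambda t}$ at $t=1/k$ is $b+\beta t$, where

$$b=q-\beta/k=1-(1+u)e^{-u}=1-e^{-\lambda\nu}.$$

Therefore $y^\lambda_v=\max\{1-e^{-\lambda x_v},b\}\le b+\beta x_v$, and

$$c\sum_vy^\lambda_v\le cbn+c\beta|O|-c\beta\langle\mathbf 1,\mathbf 1_O-x\rangle.$$

Subtracting this cost from the revenue gives

$$F(y^\lambda)\ge\beta f(O)+(1-e^{-\lambda}-\beta-cb)n-\langle g^{(1)}(x),\mathbf 1_O-x\rangle.$$

The coefficient of $n$ equals $1-(1-q)^k-cq-\beta(1-c/k)=(\alpha-\beta)(1-c/k)$, as (3) requires. ∎

### B.3 Proof of Lemma 3

Let $o=\mathbf 1_O$. The point $(1-s)o+sy$ lies between $sy$ and $(1-s)\mathbf 1+sy$, so the gradient of $F$ there lies between $d^-(s)$ and $d^+(s)$. Integrating along the segments from $\mathbf 0$, $\mathbf 1$ and $o$ to $y$ gives

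$$\begin{aligned}
F(y)&=\int_0^1\sum_vy_vd_v^+\,ds,\\
F(y)-f(V)&=-\int_0^1\sum_v(1-y_v)d_v^-\,ds,\\
F(y)-f(O)&\ge\int_0^1\sum_v\big[(1-o_v)y_vd_v^--o_v(1-y_v)d_v^+\big]ds.
\end{aligned}$$

Combine these with the weights $(1-q)^2$, $q^2$ and $\beta'$, which sum to one. The resulting integrand for $v$ is affine in $o_v$, with slope $-\beta'[(1-y_v)d_v^++y_vd_v^-]$. Using $\beta'x_v=y_v-q^2$, its value at $o_v=x_v$ is

$$(y_v-q)^2(d_v^+-d_v^-)\ge0.$$

Hence $F(y)\ge\beta'f(O)+q^2rn-\langle g^{(2)}(x),o-x\rangle$. Finally, $\alpha=q=1-c/2$ and $r=2q-1$ give $q^2r=(\alpha-\beta')(1-c/2)$. ∎

### B.4 Proof of Lemma 5

All constants hidden in $O(\cdot)$ are absolute.

**A branching process.** Build a random tree whose root has label 1 with probability $\mu$. With probability $w$, a node of label $\sigma$ has $K-1$ children, labelled by the remaining coordinates of $\mathcal Q_j$ given $\sigma_1=\sigma$. Otherwise it is a leaf. Independently assign to each node a uniform user with that node's label.

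Let $Z$ be the number of nodes and $R^\circ$ the set of assigned users. A node has at most three children and at most $\frac12$ on average, so $\mathbb EZ^3=O(1)$.

Scan the tree breadth first. Whenever a node's user has already occurred at a retained node, discard that node's descendants. Each user is then expanded at most once. So the users of the retained nodes form a set $R\subseteq R^\circ$ distributed as the RA set of a uniform user, and $\pi(S)=n\Pr[R\cap S\ne\emptyset]$. Define

$$\pi^\circ(S)=n\Pr[R^\circ\cap S\ne\emptyset],\qquad \xi(S)=\pi^\circ(S)-\pi(S)\ge0.$$

**Estimating $\pi^\circ$.** Let $U_\sigma$ be the probability that $R^\circ$ avoids $S$, given the root label $\sigma$. Then

$$U_\sigma=a_\sigma\Big(1-w+w\,\mathbb E\Big[\prod_{i\ge2}U_{\sigma_i}\,\Big|\,\sigma_1=\sigma\Big]\Big).$$

Both labels satisfy $|a_\sigma-z|\le d$, because $\mu\le\frac12$. Comparing with $\zeta=\Gamma(\zeta)$ gives

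$$\max_\sigma|U_\sigma-\zeta|\le d+\tfrac12\max_\sigma|U_\sigma-\zeta|.$$

So each $U_\sigma$ is within $2d$ of $\zeta$, and within $4d$ of $\bar U=\mu U_1+(1-\mu)U_0$. Averaging over the root label yields

$$\bar U=(1-w)z+w\,\mathbb E\Big[a_{\sigma_1}\prod_{i\ge2}U_{\sigma_i}\Big].$$

Write each factor as its mean plus a centered term of size at most $4d$, and expand. Any product with between 1 and $j-1$ centered terms has mean zero, by $(j-1)$-wise independence. Therefore $\bar U=\Gamma(\bar U)+O(d^j)$.

Since $\Gamma$ is a $\frac12$-contraction, $|\bar U-\zeta|=O(d^j)$. Hence

$$\pi^\circ(S)=n(1-\zeta)+O(nd^j).\tag{6}$$

As $\pi\le\pi^\circ$, this proves the second claim of the lemma.

**Repeated users.** Let $\mathcal E$ be the event that two tree nodes receive the same user. Given the labelled tree, $\mathcal E$ has probability at most $Z^2/(\mu n)$. Outside $\mathcal E$ we have $R=R^\circ$.

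Now $\xi(S)=n\Pr[R^\circ\cap S\ne\emptyset,\ R\cap S=\emptyset]$. Adding or removing a seed $v$ can affect this event only if $\mathcal E$ occurs and $v\in R^\circ$. By symmetry among the users with the label of $v$,

$$\Pr[\mathcal E,\ v\in R^\circ]\le\frac{\mathbb E[Z\mathbf 1_{\mathcal E}]}{\mu n}\le\frac{\mathbb EZ^3}{(\mu n)^2}.$$

Each such change therefore alters $\xi$ by $O(1/n)$.

By symmetry, $\xi(S)$ depends on $H$ and $S$ only through $s=|S|$ and $|S\cap H|$. Let $\xi^*(s)$ be its value when $|S\cap H|=\lfloor\mu s\rfloor$. Since $\big||S\cap H|-\mu s\big|=\mu nd$, at most $\mu nd+1$ exchanges of seeds reach this case. Thus $|\xi(S)-\xi^*(s)|=O(d+1/n)$.

Together with (6), this proves the first claim for $\phi(s)=n(1-\zeta)-\xi^*(s)$, which does not depend on $H$. ∎
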